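# The Optimal Order of Deterministic Methods Using Componentwise B-Differentials for Strongly Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study complementarity problems in $\Re^n$, $n\geqslant2$, in which $F$ is strongly semismooth and $I-F$ has Lipschitz constant less than $q\leqslant1$. A call returns the value of $F$ and one element of the B-differential of each component. We prove that the optimal worst-case R-order per call of deterministic methods is exactly $2^{1/m}$, where $m=\lceil(n-1)q^2\rceil$. If each call comes with a fixed number, at least two, of free evaluations of $F$, the optimal order is $2^{1/\max\{1,m-1\}}$. The lower bounds allow unlimited memory, and they are attained by a globally convergent method.

**Keywords** nonlinear complementarity problem, B-differential, Newton methods, order of convergence, lower bound

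**2010 Mathematics Subject Classification** 90C33, 65H10, 65Y20

## 0 Introduction

Given $F=(f_1,\dots,f_n)^{\mathrm T}:\Re^n\to\Re^n$, the nonlinear complementarity problem asks for a point $x$ with

$$F(x)\geqslant0,\quad x\geqslant0,\quad x^{\mathrm T}F(x)=0. \tag{0.1}$$

Its solutions are the zeros of $G(x)=\min\{x,F(x)\}$. Newton methods for such equations are analysed in [4, 10], and problems with locally Lipschitzian $F$ in [5]. Gao [6] proposed an iteration that needs only one element of $\partial_Bf_i(x)$ for each $i$. Products of componentwise B-differentials had been used earlier by Sun and Han [11]. Gao's iteration is locally superlinear if $F$ is semismooth at the solution and all matrices in a certain product set there are nonsingular.

The $n$ rows may come from different smooth pieces of $F$, so they can form a singular matrix even when $F$ is strongly monotone. We ask how much of this defect can be removed by a better method using the same information.

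To our knowledge, the closest result is due to Charisopoulos and Davis [2]. For a sharp, strongly semismooth function, their bundle step squares the error with at most $n$ generalized gradients. Applied to $\|G\|_\infty$, it gives order $2^{1/n}$ without a nonsingularity assumption. Maximal orders for smooth scalar equations are classical [1], but we know of no earlier lower bound specific to componentwise B-differentials.

For $n\geqslant2$ and $0<q\leqslant1$, let

$$\mathcal F_q=\{F:\Re^n\to\Re^n\mid F\text{ is strongly semismooth},\ \operatorname{Lip}(I-F)<q\},\qquad m=\lceil(n-1)q^2\rceil. \tag{0.2}$$

These maps are strongly monotone. Conversely, a strongly semismooth, $L$-Lipschitzian, $\mu$-strongly monotone map belongs to $\mathcal F_1$ after multiplication by $\mu/L^2$, which does not change (0.1).

We prove that the optimal deterministic order per call on $\mathcal F_q$ is $2^{1/m}$, and we also determine the effect of extra function values. For deterministic methods in the worst case, this has three consequences.

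1. The hypothesis of [6] holds throughout $\mathcal F_q$ exactly when $q\leqslant1/\sqrt n$. Using calls alone, order two can be kept up to $q=1/\sqrt{n-1}$, and no further.
2. For $q=1/3$, where $L/\mu<2$, doubling the number of correct digits asymptotically takes $\lceil(n-1)/9\rceil$ calls. One element of $\partial_BF$ would suffice.
3. A fixed number of extra function values per call, such as those of a finite-difference Jacobian, saves at most one call per doubling.

The problem in [6] has a smooth map $Z(x)$ in place of $x$, so the lower bound applies to it as well. Below, $\|\cdot\|$ is the Euclidean or spectral norm, $B(x,\delta)$ is an open ball, $P_K$ is the orthogonal projector onto a subspace $K$, $e_i$ is the $i$th unit vector, and $\mathbf 1=(1,\dots,1)^{\mathrm T}$.

## 1 Preliminaries

Let $f:\Re^n\to\Re$ be locally Lipschitzian. The set $\partial_Bf(x)$ consists of the limits of $\nabla f(y)$ as $y\to x$ through points of differentiability, and $\partial_{Cl}f(x)$ is its convex hull. For a map $F$, the set $\partial_BF$ is defined likewise from the Jacobians $JF$.

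The function $f$ is strongly semismooth at $x$ if it is directionally differentiable there and

$$f(x+h)-f(x)-v^{\mathrm T}h=O(\|h\|^2),\qquad v\in\partial_{Cl}f(x+h). \tag{1.1}$$

A map is strongly semismooth if all its components are so at every point.

**Lemma 1.1** (see [3, Theorem 2.5.1] and [4, Section 7.4])

(i) Omitting the gradients on a null set does not change $\partial_{Cl}f$.

(ii) If $f$ is strongly semismooth at $x$, then $f(x+h)-f(x)-f'(x;h)=O(\|h\|^2)$.

(iii) The sum of a $C^2$ function and a continuous piecewise affine function is strongly semismooth.

A *selection* for $F$ is a map $\xi:\Re^n\to\Re^{n\times n}$ such that the $i$th row of $\xi(x)$ lies in $\partial_Bf_i(x)$ for all $i$ and $x$. A *call* at $y$ returns $F(y)$ and $\xi(y)$. An *evaluation* returns $F(y)$ only.

Fix an integer $\nu\geqslant0$. In its $N$th iteration, a *$\nu$-method* makes one call, then $\nu$ evaluations, and then reports a point $x^N$. Each queried or reported point is an arbitrary deterministic function of the earlier answers.

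The *optimal order* on $\mathcal F_q$ is the supremum of the numbers $p$ for which some $\nu$-method has the following property: for every $F\in\mathcal F_q$ and every selection, $\|x^N-x^*\|\leqslant\exp(-p^N)$ for all large $N$, where $x^*$ solves (0.1). We put

$$\ell=\begin{cases}m,&\text{if }\nu=0,\\ \max\{1,m-1\},&\text{if }\nu\geqslant1.\end{cases} \tag{1.2}$$

Let $W(x)$ be the matrix whose $i$th row is $e_i^{\mathrm T}$ if $x_i\leqslant f_i(x)$, and is the $i$th row of $\xi(x)$ otherwise. The iteration of [6] is $x\leftarrow x-W(x)^{-1}G(x)$.

**Lemma 1.2** Let $F\in\mathcal F_q$ and $\kappa=\operatorname{Lip}(I-F)$. Then $T=I-G$ is a $\kappa$-contraction, (0.1) has a unique solution $x^*$, and $\|G(x)\|\geqslant(1-\kappa)\|x-x^*\|$. The $i$th row of $W(x)$ is within $\kappa$ of $e_i^{\mathrm T}$. Moreover, as $h\to0$,

$$G(x^*+h)=W(x^*+h)h+O(\|h\|^2), \tag{1.3}$$

$$G(x^*+h)=\Gamma(h)+O(\|h\|^2), \tag{1.4}$$

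where $\Gamma=G'(x^*;\cdot)$ is positively homogeneous and $\operatorname{Lip}(I-\Gamma)\leqslant\kappa$.

**Proof** We have $T(x)=\max\{0,x-F(x)\}$, which gives the first three assertions. Every gradient of $f_i$ is within $\kappa$ of $e_i$, which gives the bound on the rows.

Near $x^*$, whichever of the functions $x_i$ and $f_i$ attains the minimum must vanish at $x^*$. Hence (1.1) gives (1.3), and Lemma 1.1(ii) gives (1.4). The Lipschitz bound for $I-G$ passes to $I-\Gamma$ in the limit. □

If $\xi(x)\in\partial_BF(x)$, then $\|I-W(x)\|\leqslant\kappa$, and (1.3) gives local quadratic convergence for every $F\in\mathcal F_1$. Thus any loss of order below two comes from selecting the rows separately.

## 2 A lower bound and its construction

We use a resisting oracle in the sense of [8]. It keeps the solution undetermined along a subspace that lies in the kernels of the matrices it has recently returned. The first lemma supplies this subspace. Its proof starts from a harmonic frame, see [7].

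**Lemma 2.1** Let $z\in\Re^n\setminus\{0\}$ and $0\leqslant d\leqslant n-2$. There is a $d$-dimensional subspace $K\subset z^\perp$ such that

$$\|P_Ke_i\|^2\leqslant\frac d{n-1},\qquad i=1,\dots,n.$$

**Proof** Assume $d\geqslant1$, and put $M=n-1$ and $t=d/M<1$. After permuting coordinates, changing signs and scaling, we have $z=(a,1)$ with $1\geqslant a_1\geqslant\dots\geqslant a_M\geqslant0$.

For the $d$ values $l=-\frac{d-1}2,-\frac{d-3}2,\dots,\frac{d-1}2$, put

$$\theta_l=\pi+2\pi l/M,\qquad h_l=M^{-1/2}(\mathrm e^{\mathrm ij\theta_l})_{j=1}^M.$$

These vectors are orthonormal, and $\bar h_l=h_{-l}$. Hence $Q=\sum_lh_lh_l^*$ is a real orthogonal projector of rank $d$ whose diagonal entries all equal $t$.

Let $a^{(p)}=e_1+\dots+e_p\in\Re^M$. Summing a geometric series gives $|h_l^*a^{(p)}|\leqslant M^{-1/2}/\cos(\pi l/M)$. On $(-\frac12,\frac12)$ we have $\cos\pi s\geqslant1-2|s|$, and the function $(1-2|s|)^{-2}$ is convex. Comparing a midpoint sum with the integral, we obtain

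$$\|Qa^{(p)}\|^2\leqslant\frac1M\sum_l\Big(1-\frac{2|l|}M\Big)^{-2}\leqslant\int_{-t/2}^{t/2}\frac{ds}{(1-2|s|)^2}=\frac t{1-t}.$$

Since $a$ is a convex combination of $0$ and the $a^{(p)}$, also $\|Qa\|^2\leqslant t/(1-t)$.

Take $K=\{(x,-a^{\mathrm T}x)\mid Qx=x\}$, and let $w=(x,-a^{\mathrm T}x)\in K$. For $j\leqslant M$ we have $w_j^2\leqslant t\|x\|^2\leqslant t\|w\|^2$. Also $(1-t)w_n^2\leqslant t\|x\|^2$, that is, $w_n^2\leqslant t\|w\|^2$. Since $\|P_Ke_i\|$ is the maximum of $|w_i|$ over unit vectors $w\in K$, the lemma follows. □

The second lemma lets us move the solution without changing the values already returned. For a finite set $Y$, let $S(Y)$ be the union of $Y$ and all lines through two distinct points of $Y$.

**Lemma 2.2** Suppose that $\operatorname{dist}(0,S(Y))\geqslant R>0$. Then there is a positively homogeneous function $\varphi:\Re^n\to\Re$, of class $C^\infty$ off the origin, with $\varphi=1$ on $Y$ and $\operatorname{Lip}\varphi\leqslant2/R$.

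**Proof** The rays through the points of $Y$ are distinct. On their union $A$, define $\varphi_0(ty)=t$ for $y\in Y$ and $t\geqslant0$.

Given two points of $Y$, let $p$ be the point of their line nearest to $0$. On the two rays, $\varphi_0$ agrees with $x\mapsto p^{\mathrm T}x/\|p\|^2$. Hence $\varphi_0$ is $1/R$-Lipschitzian on $A$, as is also clear when $Y$ is a single point. The McShane extension

$$\varphi_1(x)=\inf_{a\in A}\{\varphi_0(a)+\|x-a\|/R\}$$

is positively homogeneous and $1/R$-Lipschitzian.

Average $\varphi_1(Ox)$ over $O\in SO(n)$ with a smooth probability density concentrated near $I$. The average keeps both properties and is smooth off $0$, since $SO(n)$ acts transitively on the sphere. Its values on $Y$ can be made arbitrarily close to $1$.

Correct these values by adding multiples of fixed homogeneous functions, smooth off $0$, each equal to $1$ at one point of $Y$ and to $0$ at the others. For a sufficiently concentrated density, this adds at most $1/R$ to the Lipschitz constant. □

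The third lemma inserts prescribed rows into the B-differentials. It changes only one row of the Jacobian at a time.

**Lemma 2.3** Let $y,b_1,\dots,b_n\in\Re^n$ and $\delta>0$. There is a continuous piecewise affine map $\psi:\Re^n\to\Re^n$, supported in $B(y,\delta)$, with $\psi(y)=0$ and $\|\psi\|\leqslant\delta^2$, such that:

(i) almost everywhere, $J\psi$ has at most one nonzero row, and if this is row $i$, it equals $b_i^{\mathrm T}$ or has norm $\delta$;

(ii) each component $\psi_i$ has gradient $b_i$ at points arbitrarily close to $y$.

**Proof** Choose distinct unit vectors $p_i\perp b_i$. This is possible also for $n=2$, where there are at least two choices for each $i$.

Choose simplices $\Delta_i\subset B(y,\delta)$ with vertex $y$ and disjoint interiors, such that $y+tp_i\in\operatorname{int}\Delta_i$ for small $t>0$. Put $\tau_i(x)=\delta\operatorname{dist}(x,\Re^n\setminus\Delta_i)$ and

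$$\psi_i(x)=\max\{-\tau_i(x),\min\{b_i^{\mathrm T}(x-y),\tau_i(x)\}\}.$$

Each $\tau_i$ is piecewise affine, vanishes outside $\Delta_i$, and is at most $\delta^2$. This gives (i) and the bound on $\psi$. Near $y+tp_i$ we have $\psi_i(x)=b_i^{\mathrm T}(x-y)$, which gives (ii). □

**Theorem 2.1** Let $n\geqslant2$, $0<q\leqslant1$ and $\nu\geqslant0$. For every $\nu$-method there exist $F\in\mathcal F_q$, a selection $\xi$ and a constant $C$ such that

$$\|x^N-x^*\|\geqslant\exp(-C\,2^{N/\ell})\qquad\text{for all }N\geqslant1. \tag{2.1}$$

**Proof** We may assume that no point is called twice, since the method can use the stored answer and call a new point instead. Put $d=m-1$ and $\sigma=\sqrt{d/(n-1)}$. Then $d\leqslant n-2$ and $\sigma<q$. Fix $0<\eta\leqslant1/100$ with $\sigma+21\eta<q$.

Number all queries, both calls and evaluations, as $y_1,y_2,\dots$. Step $j$ answers $y_j$. The steps of the $\ell$th, $2\ell$th, … calls are called *closing*. They divide the steps into blocks, each ending with a closing step.

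Let $Y_j$ consist of $y_1,\dots,y_j$ and the points reported before $y_j$. Then $|Y_j|\leqslant2j$, so $S(Y_j)$ lies in at most $2j^2$ lines. Define $R_0=1/2$ and

$$\rho_j=\eta\,4^{-j-1}R_j,\qquad R_j=\begin{cases}\rho_{j-1}^2/(4j^2),&\text{if step }j\text{ is closing},\\ \rho_{j-1}/(4j^2),&\text{otherwise}.\end{cases} \tag{2.2}$$

In particular, $R_{j-1}\leqslant2^{-j}$ and $\rho_j\leqslant\rho_{j-1}/2$.

Start from $c_0=\mathbf 1$, $K_0=\Re^n$ and $H_0(x)=x-c_0$. At step $j$, parts (a)–(d) construct a provisional solution $c_j$, a subspace $K_j$, a map $H_j$ and the answer. Parts (e)–(g) examine the limit.

*(a) The provisional solution.* Every two-dimensional disc of radius $\rho$ contains a point at distance at least $\rho/(4j^2)$ from $S(Y_j)$. Indeed, the points of the disc closer than this to one line lie in a strip of width $\rho/(2j^2)$. All these strips cover an area of at most $2\rho^2<\pi\rho^2$ of the disc.

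At a nonclosing step, $\dim K_{j-1}\geqslant2$, as shown in (b). Choose $c_j$ in this way from a disc of radius $\rho_{j-1}$ about $c_{j-1}$ in $c_{j-1}+K_{j-1}$.

At a closing step, $\dim K_{j-1}\geqslant1$. Taking one of two opposite points, first choose $c_j'\in c_{j-1}+K_{j-1}$ with

$$\|c_j'-c_{j-1}\|=\rho_{j-1}/2\leqslant\|c_j'-y_j\|. \tag{2.3}$$

Then choose $c_j$ as above from any disc of radius $\rho_{j-1}^2$ about $c_j'$. In both cases,

$$\|c_j-c_{j-1}\|\leqslant\rho_{j-1},\qquad\operatorname{dist}(c_j,S(Y_j))\geqslant R_j. \tag{2.4}$$

Put $z_j=y_j-c_j\neq0$. Let $U_j$ be the closed ball with center $c_j$ and radius $2^{-j}$. Then $U_j\subset U_{j-1}$.

*(b) The subspace.* At an evaluation, put $K_j=K_{j-1}$. At a closing step, put $K_j=\Re^n$. At a nonclosing call that is the first call of its block, take $K_j\subset z_j^\perp$ from Lemma 2.1. At any other call, put $K_j=K_{j-1}\cap z_j^\perp$.

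After the $i$th call of a block, where $i<\ell$, we therefore have $\dim K_j\geqslant m-i\geqslant1$, and all rows of $P_{K_j}$ have norm at most $\sigma$. By (1.2), a nonclosing step is preceded in its block either by no call or by at most $m-2$ calls. This proves the dimension claims in (a).

*(c) The smooth part.* By (2.4), $\operatorname{dist}(c_j,S(Y_{j-1}))\geqslant R_{j-1}/2$. Lemma 2.2 gives a function $\varphi$ equal to $1$ on $Y_{j-1}-c_j$, with $\operatorname{Lip}\varphi\leqslant4/R_{j-1}$. For $j=1$, take $\varphi=0$.

Fix a smooth $\chi:\Re^n\to[0,1]$ with $\chi=1$ on $B(0,\frac12)$, $\chi=0$ outside $B(0,1)$, and $\|\nabla\chi\|\leqslant3$. Define

$$\omega(w)=(1-\varphi(w))\chi(2^jw),\qquad\Phi_j(x)=x-\omega(x-c_j)(c_j-c_{j-1}),\qquad H_j=H_{j-1}\circ\Phi_j.$$

The map $\Phi_j$ sends $c_j$ to $c_{j-1}$. It fixes every point of $Y_{j-1}$ and every point outside $U_j$. Since $\operatorname{Lip}\omega\leqslant16/R_{j-1}+3\cdot2^j\leqslant19/R_{j-1}$, we have

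$$\operatorname{Lip}(\Phi_j-I)\leqslant19\eta\,4^{-j}.$$

In particular, $\Phi_j$ is injective. By induction, $H_j(c_j)=0$, the map $H_j$ is smooth off $c_j$, and

$$1+\operatorname{Lip}(H_j-I)\leqslant\prod_{i\geqslant1}(1+19\eta\,4^{-i})\leqslant1+7\eta. \tag{2.5}$$

For $w=x-c_j\neq0$,

$$\Phi_j(x)-c_{j-1}-J\Phi_j(x)w=\big(1-\omega(w)+\nabla\omega(w)^{\mathrm T}w\big)(c_j-c_{j-1}).$$

By Euler's identity for $\varphi$, this vanishes if $\|w\|<2^{-j-1}$. Otherwise its norm is at most $38\eta\,4^{-j}\|w\|\leqslant76\eta\,2^{-j}\|w\|^2$. The chain rule now gives

$$\|H_j(x)-JH_j(x)(x-c_j)\|\leqslant E_j\|x-c_j\|^2, \tag{2.6}$$

where $E_0=0$ and $E_j=(1+19\eta\,4^{-j})^2E_{j-1}+82\eta\,2^{-j}$. Hence $E_j\leqslant82\eta(1+7\eta)^2\leqslant1$.

*(d) The answer.* We say that a call at step $i$ is *marked* if $y_i\in U_i$.

First consider each marked call $i<j$ with $y_i\in U_{j-1}\setminus U_j$, and let $\xi_i$ be the matrix returned there. Install a map $\psi^i$ from Lemma 2.3, centered at $y_i$, with the rows of $\xi_i-JH_j(y_i)$ as the prescribed vectors. Take its radius $\delta_i\leqslant\rho_i^2$ so small that its closed ball misses $U_j$, the set $Y_j\setminus\{y_i\}$, and the closed balls of all other installed maps. This is possible because the balls installed at earlier steps miss $U_{j-1}$.

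Let $F_j$ be the sum of $H_j$ and the maps installed so far. Return the value $v_j=F_j(y_j)$. At an unmarked call, also return any matrix whose rows lie in the B-differentials of the components of $F_j$ at $y_j$.

At a marked call, we have $v_j=H_j(y_j)$, and we return

$$\xi_j=I-P_j+\frac{(v_j-z_j)z_j^{\mathrm T}}{\|z_j\|^2}, \tag{2.7}$$

where $P_j=0$ at a closing step and $P_j=P_{K_j}$ otherwise. Then $\xi_jz_j=v_j$, and $\xi_jK_j=\{0\}$ if the step is nonclosing. By (2.5), $\|v_j-z_j\|\leqslant7\eta\|z_j\|$. So $\|\xi_j\|\leqslant2$, and the rows of $\xi_j-I$ have norm at most $\sigma+7\eta$.

*(e) The limit problem.* The points $c_j$ converge to a point $x^*>0$. By (2.4),

$$\|x^*-c_j\|\leqslant2\rho_j,\qquad\operatorname{dist}(x^*,Y_j)\geqslant R_j-2\rho_j\geqslant\rho_j. \tag{2.8}$$

The balls $U_j$ shrink to $x^*$, so every marked call eventually receives its map $\psi^i$.

Outside $U_j$, we have $H_i=H_j$ for all $i\geqslant j$. Thus $H=\lim H_j$ is smooth off $x^*$ and vanishes at $x^*$. By (2.5) and (2.6), for $x\neq x^*$,

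$$\operatorname{Lip}(H-I)\leqslant7\eta,\qquad\|H(x)-JH(x)(x-x^*)\|\leqslant\|x-x^*\|^2. \tag{2.9}$$

Define $F=H+\sum_i\psi^i$. The supports of the $\psi^i$ are disjoint, miss $x^*$, and can accumulate only at $x^*$. By Lemma 2.3(i), each $\psi^i$ has Lipschitz constant at most $\sigma+14\eta$, and hence so does their sum. Therefore

$$\operatorname{Lip}(I-F)\leqslant\sigma+21\eta<q.$$

Since $F(x^*)=0$, the point $x^*$ solves (0.1).

We check that all answers are valid for $F$. Later maps $\Phi_i$ fix $y_j$, and maps installed later vanish there, so $F(y_j)=v_j$. Near an unmarked call $y_j$, we have $F=F_j$. Near a marked call $y_j$, we have $F=H+\psi^j$, and Lemma 2.3(ii) shows that row $i$ of $\xi_j$ lies in $\partial_Bf_i(y_j)$. The returned matrices therefore extend to a selection $\xi$.

*(f) Strong semismoothness.* Away from $x^*$, this follows from Lemma 1.1(iii). To treat $x^*$, fix a marked call $j$ and put $r=\|y_j-x^*\|$. We claim that

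$$\|v_j-\xi_j(y_j-x^*)\|=\|\xi_j(x^*-c_j)\|\leqslant64r^2. \tag{2.10}$$

Let $k\geqslant j$ be the closing step of the block, and put $\rho=\rho_{k-1}$. By (2.2) and (2.8), both $c_k$ and $c_k'$ are within $2\rho^2$ of $x^*$.

If $j<k$, then $c_k'-c_j\in K_j\subset\ker\xi_j$, and $r\geqslant\rho_j\geqslant\rho$. If $j=k$, then (2.3) gives $r\geqslant\rho/2-2\rho^2\geqslant\rho/4$. In either case $\|\xi_j(x^*-c_j)\|\leqslant4\rho^2\leqslant64r^2$, as claimed.

Since $v_j=H(y_j)$, (2.9) and (2.10) give

$$\|(\xi_j-JH(y_j))(y_j-x^*)\|\leqslant65r^2.$$

Also $\delta_j\leqslant\min\{r^2,r/2\}$, and the rows of $\xi_j-JH(y_j)$ have norm less than $1$. For almost every $x\in B(y_j,\delta_j)$, Lemma 2.3 then yields

$$\|\psi^j(x)-J\psi^j(x)(x-x^*)\|\leqslant\delta_j^2+\max\{65r^2+\delta_j,\ 2r\delta_j\}\leqslant67r^2\leqslant268\|x-x^*\|^2.$$

Adding (2.9) and using Lemma 1.1(i), we obtain, for all $x$ and $i$,

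$$|f_i(x)-v^{\mathrm T}(x-x^*)|\leqslant269\|x-x^*\|^2,\qquad v\in\partial_{Cl}f_i(x).$$

This is (1.1) at $x^*$. It also bounds the derivative of $t\mapsto f_i(x^*+th)/t$ by $269\|h\|^2$ for almost every $t>0$, so $f_i'(x^*;h)$ exists. Thus $F\in\mathcal F_q$.

*(g) The error.* Put $\lambda_j=-\ln\rho_j$, and let $\beta(j)$ count the closing steps up to $j$. By (2.2), there is a constant $C_1$ such that $\lambda_j\leqslant2\lambda_{j-1}+C_1j$ at closing steps and $\lambda_j\leqslant\lambda_{j-1}+C_1j$ at the others. Since $\beta(i)\geqslant i/(\ell(\nu+1))-1$,

$$2^{-\beta(j)}\lambda_j\leqslant\lambda_0+C_1\sum_{i\geqslant1}i\,2^{-\beta(i)}<\infty.$$

For $j=N(\nu+1)+1$, we have $x^N\in Y_j$ and $\beta(j)\leqslant(N+1)/\ell$. Now (2.8) gives (2.1). □

**Remark 2.1** The theorem also limits methods that are only locally convergent. Suppose that, on every instance, a method has order $p>2^{1/\ell}$ from all starting points in some neighbourhood of $x^*$.

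Run it in stages. Stage $i$ takes $t_i$ steps $x\leftarrow T(x)$ from $0$, and then runs the method from that point for $N_i$ iterations. Let $t_i$ take each positive integer value infinitely often, and let $N_i$ be at least $i$ times the number of all preceding calls. For a fixed large $t$, the point $T^t(0)$ lies in the neighbourhood. The error is then at most $\exp(-p^{(1-o(1))N})$ for infinitely many $N$, contrary to (2.1).

**Remark 2.2** The hypothesis of [6] concerns matrices whose $i$th row is $e_i^{\mathrm T}$ or lies in $\partial_Bf_i(x^*)$. When $x^*>0$, these are all the matrices in $\partial_Bf_1(x^*)\times\dots\times\partial_Bf_n(x^*)$.

If $nq^2\leqslant1$, every such matrix has Frobenius distance less than $1$ from $I$, so it is nonsingular. If $nq^2>1$, take $F(x)=x-\mathbf 1+\psi(x)$, with $y=\mathbf 1$, $b_i=-\mathbf 1/n$ and $\delta=1/\sqrt n$ in Lemma 2.3. Then $F\in\mathcal F_q$, and the product contains the singular matrix $I-\mathbf 1\mathbf 1^{\mathrm T}/n$.

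## 3 A matching method and its convergence analysis

Each cycle of the method begins at a point deliberately displaced from the solution, where $G$ is nearly parallel to $e_1$. The last $n-1$ rows of $W$ then nearly annihilate one additional direction, which produces the factor $n-1$ in (0.2). The remaining directions are eliminated by successive linearizations, an idea taken from [2].

**Algorithm 3.1** Put $s_k=2^{-k-2^k}$. Choose any $a_1\in\Re^n$, and put $u_1=e_1$. For $k=1,2,\dots$, perform the following cycle.

*Step 1.* Call at $y=a_k+s_ku_k$. While $\|G(y)-s_ke_1\|>s_k/k$, replace $y$ by $y-G(y)+s_ke_1$ and call again. Let $p_k$ be the last point. Put $\hat p_k=p_k-G(p_k)+s_ke_1$ and $K=\Re^n$.

*Step 2.* Let $K'\subset K$ be spanned by the right singular vectors of $W(y)|_K$ with singular values at least $1/k$. Let $K''$ be its orthogonal complement in $K$. Find $h\in K'$ minimizing $\|G(y)+W(y)h\|$, and replace $y$ by $y+h$ and $K$ by $K''$. If $K'=\{0\}$ or $K''=\{0\}$, go to Step 3. Otherwise call at $y$ and repeat Step 2.

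*Step 3.* Put $a_{k+1}=y$ and $u_{k+1}=(\hat p_k-a_{k+1})/s_k$.

The reported point is always the latest $a_k$.

For $\nu\geqslant2$ we make one change. Suppose that Step 2 is about to call while $K$ is spanned by a single unit vector $w$. Instead of calling, evaluate $\gamma(t)=w^{\mathrm T}G(y+tw)$ at $t=ks_k$ and $t=2ks_k$. Replace $y$ by $y+\hat tw$, where $\hat t$ is the zero of the secant, and go to Step 3. The secant has positive slope because $G$ is strongly monotone. Two-value secant steps for scalar semismooth equations are due to Potra, Qi and Sun [9].

**Theorem 3.1** Let $n\geqslant2$, $0<q\leqslant1$, and $\nu=0$ or $\nu\geqslant2$. For every $F\in\mathcal F_q$, every selection and every starting point, Algorithm 3.1 is well defined, and there is $c>0$ such that

$$\|x^N-x^*\|\leqslant\exp(-c\,2^{N/\ell})\qquad\text{for all large }N.$$

Consequently, the optimal order on $\mathcal F_q$ is $2^{1/\ell}$.

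**Proof** All $O$-terms refer to $k\to\infty$ with $F$ fixed. For $y^+=y-G(y)+s_ke_1$, we have

$$\|G(y^+)-s_ke_1\|=\|T(y)-T(y^+)\|\leqslant\kappa\|G(y)-s_ke_1\|. \tag{3.1}$$

Hence Step 1 terminates, and Lemma 1.2 gives $\|p_k-x^*\|=O(s_k)$. Step 2 makes at most $n$ passes.

We first prove that

$$\|a_{k+1}-x^*\|=O(k^ns_k^2)=O(k^n2^{-k}s_{k+1}). \tag{3.2}$$

Consider a pass of Step 2, and write $W=W(y)$, $v=y-x^*$ and $\alpha=\|(I-P_K)v\|$. Initially $\alpha=0$. The earlier corrections in this cycle are orthogonal to $K$, so $P_Kv=P_K(p_k-x^*)=O(s_k)$. As long as $\alpha=O(s_k)$, (1.3) gives

$$G(y)=WP_{K'}v+WP_{K''}v+O(\alpha+s_k^2). \tag{3.3}$$

The spaces $WK'$ and $WK''$ are orthogonal, and the pseudoinverse of $W|_{K'}$ has norm at most $k$. Therefore $h=-P_{K'}v+O(k(\alpha+s_k^2))$. By induction, $\alpha=O(k^is_k^2)=o(s_k)$ after $i\leqslant n$ passes.

If Step 2 ends with $K''=\{0\}$, this proves (3.2). If it ends with $K'=\{0\}$, then $h=0$, and (3.3) gives

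$$(1-\kappa)\|v\|\leqslant\|G(y)\|\leqslant\|v\|/k+O(k^ns_k^2),$$

which again proves (3.2).

If it ends with the secant step, then $y-x^*=\theta w+O(k^ns_k^2)$ with $\theta=O(s_k)$. For large $k$, both secant nodes satisfy $t+\theta>0$. At these nodes, (1.4) and $n\geqslant2$ give

$$\gamma(t)=(t+\theta)\,w^{\mathrm T}\Gamma(w)+O(k^ns_k^2),\qquad w^{\mathrm T}\Gamma(w)\geqslant1-\kappa.$$

The nodes are $ks_k$ apart and lie within $O(ks_k)$ of $-\theta$. Thus $\hat t=-\theta+O(k^ns_k^2)$, and (3.2) holds in this case too.

Next we show that Step 1 eventually makes only one call. The vectors $w_k=(\hat p_k-x^*)/s_k$ are bounded. By (3.1) and (1.4),

$$\|\Gamma(w_k)-e_1\|\leqslant\kappa/k+O(s_k).$$

By (3.2), the first point $y=a_{k+1}+s_{k+1}u_{k+1}$ of the next cycle satisfies $(y-x^*)/s_{k+1}=w_k+O(k^n2^{-k})$. Hence, for large $k$,

$$\|G(y)/s_{k+1}-e_1\|\leqslant\kappa/k+O(k^n2^{-k})\leqslant1/(k+1).$$

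Finally we show that, for large $k$, the first pass of Step 2 leaves $\dim K\leqslant m-1$. Suppose not. Along a subsequence, $W(p_k)\to\bar W$ with $\dim\ker\bar W\geqslant m$, and $(p_k-x^*)/s_k\to\bar w$. By (1.3) and Step 1, $\bar W\bar w=e_1$.

The subspace $X=\ker\bar W+\operatorname{span}\{\bar w\}$ therefore has dimension at least $m+1$, and rows $2,\dots,n$ of $\bar W$ vanish on it. Row $i$ is within $\kappa$ of $e_i^{\mathrm T}$, so $\|P_Xe_i\|\leqslant\kappa$ for $i\geqslant2$. This gives the contradiction

$$m+1\leqslant\dim X=\sum_{i=1}^n\|P_Xe_i\|^2\leqslant1+(n-1)\kappa^2<1+m.$$

Each further call lowers $\dim K$ or ends the cycle. For large $k$, a cycle thus uses at most $m$ calls, and at most $\max\{1,m-1\}$ calls when the secant step is available. After $N$ calls, at least $N/\ell-O(1)$ cycles are complete.

By (3.2), $\|a_k-x^*\|\leqslant2^{-2^k}$ for large $k$, which proves the error bound. Optimality follows from Theorem 2.1. □

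## 4 Conclusions

On $\mathcal F_q$, a deterministic method that receives one B-differential element per component asymptotically needs $\lceil(n-1)q^2\rceil$ calls, in the worst case, to double the number of correct digits. This number is attained. On the full class $\mathcal F_1$ the optimal order is $2^{1/(n-1)}$, so the order $2^{1/n}$ that follows from [2] can be improved, but only by this much.

The results are asymptotic and count oracle calls rather than arithmetic. For $\nu=1$, we have shown only that the optimal order lies between $2^{1/m}$ and $2^{1/\max\{1,m-1\}}$. No lower bound is claimed for randomized methods: the map in Theorem 2.1 is smooth on an open set of full measure, so a call at a point drawn from a density almost surely returns its true Jacobian.
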